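# A SHORT PROOF OF FALSE REJECTION APPROXIMATION FOR HIGH-DIMENSIONAL NONPARANORMAL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xu (2019) states that a principal factor approximation built from kernel-smoothed normal scores recovers the number of false rejections among $p$ tests on nonparanormal data, up to an error $o_p(p)$. We give a short, self-contained proof. It assumes marginal densities with square-integrable derivatives, bounded fourth moments, $\ln p=o(n)$, residual variances bounded away from zero, one sufficiently large eigengap, sparse signals and weak residual dependence. As in Xu's theorem, the test statistics are idealized ones that involve the true marginals. The printed statement needs repair. Its bounded-sample hypothesis is incompatible with random sampling, and we remove it. Four examples show that its conditions on the signals and the residual dependence are then too weak, so we use those on which Xu's own argument relies. No separate growth condition on the number of factors is needed.

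# CHAPTER 1. INTRODUCTION

## 1.1 Motivation

When test statistics are strongly correlated, the number of false rejections varies greatly between experiments. Principal factor approximation (PFA) estimates its realized value from the leading principal components of the statistics. The method was developed for Gaussian data. Xu (2019, Theorem 3.3.2) carried it over to data that become Gaussian after unknown monotone transformations of the coordinates.

The longest part of Xu's proof concerns the covariance between the errors of two estimated normal scores. It is split into four terms by repeated conditioning, and these are treated by Taylor expansions. The proof also perturbs each eigenvector separately and borrows from three results of Fan & Han (2017).

These steps can be avoided. The score errors are small enough to be added in absolute value, so no cancellation between them is needed. One such estimate controls both the test statistics and the correlation matrix. The eigenvectors matter only through a single projection, which a trace inequality controls.

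## 1.2 Background

### 1.2.1 Nonparanormal

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of a random vector in $\mathbb R^p$. Its $j$th coordinate has distribution function $F_j$, density $f_j$, mean $\mu_j$ and variance $\sigma_j^2$. Put
$$U_{ij}=F_j(X_{ij}),\qquad \xi_{ij}=\Phi^{-1}(U_{ij}).$$
The data are *nonparanormal* if $\boldsymbol\xi_i=(\xi_{i1},\dots,\xi_{ip})^T\sim N_p(0,\Gamma)$ for a correlation matrix $\Gamma$. We assume this throughout. Limits are taken as $n\to\infty$, and $p$, $k$ and the distribution may depend on $n$.

### 1.2.2 False Rejections and Principal Factors

The hypotheses $\mu_j=0$ are tested with
$$\mathbf Z=\boldsymbol\mu^*+\boldsymbol\zeta,\qquad \mu_j^*=\sqrt n\,\mu_j/\sigma_j,\qquad \boldsymbol\zeta=n^{-1/2}\sum_i\boldsymbol\xi_i\sim N_p(0,\Gamma).$$
Fix $t\in(0,1)$ and let $z=\Phi^{-1}(1-t/2)$. The numbers of false rejections and of false null hypotheses are
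$$V=\#\{j:\mu_j=0,\ |Z_j|\ge z\},\qquad p_1=\#\{j:\mu_j\ne0\}.$$

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Gamma$, with orthonormal eigenvectors $\gamma_1,\dots,\gamma_p$. For $1\le k<p$, put
$$\Pi=\sum_{i\le k}\gamma_i\gamma_i^T,\qquad d=\lambda_k-\lambda_{k+1},\qquad A=\Gamma-\Pi\Gamma,\qquad s_j=A_{jj}.$$
The constants $a_j$ of the PFA literature are $s_j^{-1/2}$. Define
$$\psi(s,y)=\Phi\Big(\frac{y-z}{\sqrt s}\Big)+\Phi\Big(\frac{-y-z}{\sqrt s}\Big),\qquad \Psi(\mathbf s,\mathbf y)=\sum_{j=1}^p\psi(s_j,y_j),$$
with $\psi=0$ when $s\le0$. The PFA approximations to $V$, with the true factors and with their least squares estimates, are
$$V_A=\Psi(\mathbf s,\Pi\boldsymbol\zeta),\qquad \widehat V_A=\Psi(\mathbf s,\Pi\mathbf Z).$$

## 1.3 Structure

Chapter 2 identifies the earlier ideas that we use. Chapter 3 defines the estimator, states the theorems and compares their conditions with Xu's. Chapter 4 gives the counterexamples, and Chapter 5 concludes. The whole proof is in Appendix A.

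# CHAPTER 2. LITERATURE REVIEW

## 2.1 Factor Based Approximation

PFA is due to Fan, Han & Gu (2012), who compare $V$ with its conditional mean given the factors. Fan & Han (2017) allow an estimated covariance matrix, using the Lipschitz continuity of $\psi$ and the projection form of least squares. We keep both ideas, and also Xu's chain of comparisons through $\widehat V_A$ and $V_A$. For the residual dependence we use the inequality of Gebelein (1941). Azriel & Schwartzman (2015) study empirical distributions of correlated normal variables in much greater generality.

## 2.2 Normal Scores

Estimation of $\Gamma$ from empirical normal scores is studied by Klaassen & Wellner (1997) in the bivariate case, and by Liu, Lafferty & Wasserman (2009) and Mai, He & Zou (2023) in high dimensions. Truncating the scores and treating the tails separately are standard devices in this literature. Bias and variance calculations for kernel distribution estimators go back to Azzalini (1981) and Reiss (1981). Lemma A.1 combines these devices to bound the average absolute score error. We know of no proof of Xu's theorem other than the original.

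## 2.3 Principal Subspaces

The projection bound in Lemma A.2 is a version of the theorem of Davis & Kahan (1970). Its variational proof is that of Vu & Lei (2013, Lemma 4.2 and Corollary 4.1), which we reproduce.

# CHAPTER 3. NPN-PFA PROCEDURE

## 3.1 Estimating Marginal Transformation Functions

Let $G$ be a continuous distribution function, symmetric about zero and supported on $[-a,a]$. Xu takes a truncated normal. With bandwidth $h=c_0n^{-1/3}$, the kernel estimator and Xu's approximation to it are
$$\widehat F_j(x)=\frac1n\sum_iG\Big(\frac{x-X_{ij}}h\Big),$$
$$\widetilde F_j(x)=F_j(x-ah)+\frac1n\sum_iG\Big(\frac{x-X_{ij}}h\Big)\mathbf 1\{|x-X_{ij}|\le ah\}.$$

Since $\widetilde F_j$ can exceed $1$, its normal scores need a convention. Let $Q=\Phi^{-1}$ on $[\frac1{2n},1-\frac1{2n}]$, extended continuously to $\mathbb R$ by constants. Thus $|Q|\le M:=\Phi^{-1}(1-\frac1{2n})\le\sqrt{2\ln n}$. The values $\widehat F_j(X_{ij})$ always lie in this interval. Xu's proof keeps the values $\widetilde F_j(X_{ij})$ away from $0$ and $1$ by assumption, and there too $Q=\Phi^{-1}$.

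## 3.2 The Estimator

Let $\bar X_j$ and $\widehat\sigma_j^2$ be the sample mean and variance. For a constant $c>0$, put $\Delta_n=c/\sqrt{2\pi\ln n}$ and $\widehat\mu_j=\bar X_j\mathbf 1\{|\bar X_j|\ge\Delta_n\}$. Define
$$\widehat\Gamma_{jl}=\frac1n\sum_iQ(\widehat F_j(X_{ij}))\,Q(\widehat F_l(X_{il})),\qquad
\widetilde Z_j=\frac{\sqrt n\,\widehat\mu_j}{\widehat\sigma_j}+\frac1{\sqrt n}\sum_iQ(\widetilde F_j(X_{ij})).$$
Let $\widehat\Pi$ project onto $k$ leading eigenvectors of $\widehat\Gamma$, and let $\widehat s_j=1-(\widehat\Pi\widehat\Gamma)_{jj}$. The estimator is
$$\widetilde V=\Psi(\widehat{\mathbf s},\widehat\Pi\widetilde{\mathbf Z}).$$
This is Xu's (3.6), with the standardization and least squares factors used in Xu's appendix.

## 3.3 Theoretical Investigations

### 3.3.1 Correlation Matrix

**Theorem 1.** *Suppose that the $f_j$ are absolutely continuous with $\|f_j'\|_{L^2}\le L$ for a constant $L$. Then*
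$$\mathbb E\|\widehat\Gamma-\Gamma\|_F^2=O(p^2n^{-1}\ln^4n).$$

### 3.3.2 Number of False Rejections

Xu's statement defines the target as $\widehat V_A$, whereas the accompanying proof takes it to be $V$. We treat both.

**Theorem 2.** *Suppose that, for constants $L$ and $s_0>0$,*

- **(C1)** *$\ln p=o(n)$, and every $f_j$ is absolutely continuous with $\|f_j'\|_{L^2}\le L$ and $\mathbb E(X_{1j}-\mu_j)^4\le L$;*
- **(C2)** *$s_j\ge s_0$ for all $j$;*
- **(C3)** *$d>0$, and $r_n:=p\ln^2n/(d\sqrt n)$ satisfies $r_n(1+p^{-1/2}\|\boldsymbol\mu^*\|)\to0$.*

*(a) If $\sum_{j:|\mu_j|\le2\Delta_n}\mu_j^{*2}=o(p)$, then $p^{-1}|\widetilde V-\widehat V_A|=o_p(1)$.*

*(b) If $\|\boldsymbol\mu^*\|^2$, $p_1$ and $\|A\|_F=(\sum_{i>k}\lambda_i^2)^{1/2}$ are all $o(p)$, then $p^{-1}|\widetilde V-V|=o_p(1)$.*

### 3.3.3 Relation to the Printed Conditions

*Boundedness.* Xu assumes that all $F_j(X_{ij})$ lie in fixed compact subintervals of $(0,1)$. These variables are uniform, so that event has exponentially small probability, and the printed theorem is vacuous if read literally. The assumption serves in Xu's proof to make the data and the scores bounded. We retain only bounded fourth moments of the data.

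*Smoothness and dimension.* Xu takes a common marginal law, which we understand up to location. By Xu's Condition (2), the density $u(y)=\int f(x+y)f(x)\,dx$ of a difference of two observations has a bounded second derivative near zero. Hence
$$\|f(\cdot+y)-f\|_{L^2}^2=2u(0)-u(y)-u(-y)=O(y^2).$$
The difference quotients of $f$ are therefore bounded in $L^2$, so $f$ is absolutely continuous with $f'\in L^2$. Xu also assumes $\ln p\le\frac12n^{1-2\delta}$ with $0<\delta<1/2$. This gives the rest of (C1). Xu's Condition (1) is not needed.

*Residual variances.* Condition (C2) is the bound on $a_j$ in Xu's Condition (4). The bound on the estimates $\widehat a_j$ is not needed.

*Eigengaps.* Xu's Condition (3) bounds each of the first $k$ gaps below by a quantity of order $p^{1+\tau}n^{-\delta}$. The $k$th gap alone gives $r_n=o(p^{-\tau})$. So (C3) follows from the printed conditions $kp^{-\tau}\to0$ and $kp^{-1/2-\tau}\|\boldsymbol\mu^*\|\to0$. The two further restrictions on $k$ are not needed.

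*Corrections.* The conditions in (a) and (b) do not follow from the printed list. The one in (a) limits the signals that thresholding erases, which Xu's proof overlooks. Those in (b) are used in that proof:

- Its final display requires $kp^{-1/2}\|\boldsymbol\mu^*\|\to0$.
- It treats the false nulls as a negligible fraction of the hypotheses.
- It invokes the weak dependence condition of PFA, which involves the *squares* of the trailing eigenvalues. The printed condition omits the squares, and then holds for every correlation matrix.

The next chapter shows that none of these four conditions can be omitted.

# CHAPTER 4. COUNTEREXAMPLES

Take Gaussian data with unit variances, $k=1$ and $n=p^4$. In the first three examples all correlations equal $1/2$, so $\Pi$ replaces each coordinate by the average of the coordinates.

In all four examples $d\asymp p$ and $\|\boldsymbol\mu^*\|\le p^2$, so (C1)–(C3) hold. Apart from boundedness, Xu's printed conditions also hold, with $\delta=2/5$ and $\tau=8/5$. In particular, the $\widehat a_j$ are bounded with probability tending to one, because $\|\widehat{\mathbf s}-\mathbf s\|_1=o_p(1)$ by Theorem 1 and Lemma A.2.

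**Example 1 (a signal below the threshold).** Let $\mu_1=p^{-1/2}$ and let the other means vanish. The entries of $\Pi\mathbf Z$ are $\sqrt p+O_p(1)$, so $\widehat V_A/p\to1$ in probability. The scores and $\widehat\sigma_j$ are invariant under shifts, and $\widehat\mu_1=0$ with probability tending to one. So with probability tending to one, $\widetilde V$ equals its value at $\boldsymbol\mu=0$. Part (b), applied there, gives $\mathbb E\widetilde V/p\to t<1$. The conclusion of (a) fails.

**Example 2 (a large signal).** Let $\mu_1=1$ and let the other means vanish. Again $\widehat V_A/p\to1$, and now (a) gives $\widetilde V/p\to1$ in probability. But $\mathbb EV\le tp$.

**Example 3 (many false nulls).** Let every $\mu_j=1/n$, so that $V=0$. By (a) and inequality (A.6) below, $\widetilde V=V_A+o_p(p)$. But $\mathbb EV_A=tp$.

**Example 4 (an omitted factor).** Let $\boldsymbol\mu=0$. Take independent blocks of sizes $2p/3$ and $p/3$, with correlation $1/2$ within each. Then $\widehat V_A$ depends only on the first block. Two rejection indicators in the second block have a fixed positive covariance, so the variance of the bounded variable $(V-\widehat V_A)/p$ stays away from zero. By (a), $(V-\widetilde V)/p$ does not tend to zero in probability.

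Each of Examples 2–4 violates exactly one of the three conditions in (b).

# CHAPTER 5. CONCLUSION AND FUTURE DIRECTION

With its conditions corrected, Xu's theorem follows from an absolute error bound for the scores, a trace inequality and a conditional variance bound. Like the original, Theorem 2 concerns statistics built from $\widetilde F_j$, which contains the unknown $F_j$. It makes no claim about test statistics built from $\widehat F_j$, and these would need a separate analysis.

# APPENDIX A. THEORETICAL PROOF

Throughout, $n$ is large, $C$ denotes constants that may change from line to line, and all bounds are uniform in the coordinates. Write $m(u)=\min(u,1-u)$. The Mills ratio bound $1-\Phi(x)\le\phi(x)\min(2,1/x)$ for $x>0$ gives
$$(\Phi^{-1})'(u)\le2/m(u),\qquad (\Phi^{-1})'(u)=o(1/m(u))\ \text{ as }m(u)\to0.\tag{A.1}$$

## Two Lemmas

**Lemma A.1.** *Assume $\|f_j'\|_{L^2}\le L$. Let $\widehat D_j=n^{-1}\sum_i|Q(\widehat F_j(X_{ij}))-Q(U_{ij})|$, and define $\widetilde D_j$ likewise from $\widetilde F_j$. Then*
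$$\mathbb E\widehat D_j^2=O(n^{-1}\ln^3n),\qquad \mathbb E\widetilde D_j^2=o(n^{-1}).$$

*Proof.* Drop the index $j$. By Cauchy–Schwarz, $|f(x)-f(y)|\le L|x-y|^{1/2}$. Thus $f\ge f(x)/2$ within distance $f(x)^2/(4L^2)$ on either side of $x$, and
$$f(x)^3\le8L^2\,m(F(x)).\tag{A.2}$$
In particular $f\le C$. Both $\widehat F(x)$ and $\widetilde F(x)$ have mean $H(x)=\int F(x-hv)\,dG(v)$. Symmetry of $G$ gives $H\ge F/2$ and $1-H\ge(1-F)/2$, so $m(H)\ge m(F)/2$. We compare each estimator with $H$, and then $H$ with $F$.

*Noise.* For $0<u<1$ and real $v$,
$$|Q(v)-Q(u)|\le4M\min\{n,1/m(u)\}\,|v-u|.\tag{A.3}$$
Indeed, $Q$ is $4n$-Lipschitz by (A.1). If $|v-u|\le m(u)/2$, its slope between $u$ and $v$ is at most $4/m(u)$. Otherwise use $|Q|\le M$.

Let $F^*$ be either estimator and put $N_i=F^*(X_i)-H(X_i)$. By (A.3),
$$|Q(F^*(X_i))-Q(H(X_i))|\le w_i|N_i|,\qquad w_i=8M\min\{n,1/m(U_i)\}.$$
The $w_i$ are independent, bounded by $8Mn$, and have mean $O(M\ln n)$. So their average has second moment $O(\ln^3n)$.

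Given $X_i$ and $X_l$, the variable $N_i$ is an average of $n$ terms bounded by $1$, all but at most two of which are independent and centered. Their variances are at most $1$ for $\widehat F$. For $\widetilde F$ they are at most $Ch$, since only observations within $ah$ of $X_i$ contribute. Hence $\mathbb E(N_i^2\mid X_i,X_l)\le Cv_n$, where $v_n=1/n$ for $\widehat F$ and $v_n=h/n$ for $\widetilde F$. By Cauchy–Schwarz,
$$\mathbb E\Big(\frac1n\sum_iw_i|N_i|\Big)^2\le\frac{Cv_n}{n^2}\sum_{i,l}\mathbb E\,w_iw_l=O(v_n\ln^3n).$$

*Bias.* Put $b=H-F$ and $\rho=h^{3/2}\asymp n^{-1/2}$. As $G$ has mean zero, $|b(x)|\le ah\int_{x-ah}^{x+ah}|f'|$. The Cauchy–Schwarz and Young inequalities give $\sup|b|\le C\rho$ and $\|b\|_{L^2}\le Ch^2$. Let $B=|Q(H(X))-Q(U)|$ for a single observation.

Between $U$ and $H(X)$ we have $m\ge m(U)/2$. So $B\le q(U)|b(X)|$, where $q(u)=(\Phi^{-1})'(m(u)/2)$. By Cauchy–Schwarz, (A.2) and (A.1),
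$$\mathbb E[B;\,m(U)>\rho]\le\|b\|_{L^2}\Big(\int_{m(F)>\rho}q(F)^2f^2\,dx\Big)^{1/2}\le Ch^2\Big(\int_\rho^{1/2}q(u)^2u^{1/3}\,du\Big)^{1/2}.$$
The right side is $o(h^2\rho^{-1/3})=o(\rho)$. If $U\le\rho$, both $U$ and $H(X)$ lie in $[U/2,C\rho]$, so (A.1) gives
$$\mathbb E[B;\,U\le\rho]\le o(1)\int_0^\rho\ln(2C\rho/u)\,du=o(\rho).$$
The upper tail is symmetric, so $\mathbb EB=o(n^{-1/2})$. Since $B\le2M$, an average of $n$ independent copies of $B$ has second moment at most $(\mathbb EB)^2+2M\,\mathbb EB/n=o(1/n)$. Adding noise and bias proves both claims. ∎

**Lemma A.2.** *Let $d>0$ and $\varepsilon=\|\widehat\Gamma-\Gamma\|_F/d$. Then $\|\widehat\Pi-\Pi\|_F\le2\varepsilon$ and $\|\widehat{\mathbf s}-\mathbf s\|_1\le3p\varepsilon$.*

*Proof.* The numbers $\theta_i=\gamma_i^T\widehat\Pi\gamma_i$ lie in $[0,1]$ and satisfy $\sum_{i\le k}(1-\theta_i)=\sum_{i>k}\theta_i=\frac12\|\widehat\Pi-\Pi\|_F^2$. Since $\widehat\Pi$ maximizes the trace against $\widehat\Gamma$ among projections of rank $k$,
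$$\frac d2\|\widehat\Pi-\Pi\|_F^2\le\sum_{i\le k}\lambda_i(1-\theta_i)-\sum_{i>k}\lambda_i\theta_i=\operatorname{tr}\Gamma(\Pi-\widehat\Pi)\le\operatorname{tr}(\Gamma-\widehat\Gamma)(\Pi-\widehat\Pi).$$
Cauchy–Schwarz gives the first claim.

Next, $\mathbf s-\widehat{\mathbf s}$ is the diagonal of $\widehat\Pi(\widehat\Gamma-\Gamma)+(\widehat\Pi-\Pi)\Gamma$. Any two matrices satisfy $\sum_j|(ST)_{jj}|\le\|S\|_F\|T\|_F$. Hence $\|\widehat{\mathbf s}-\mathbf s\|_1\le\sqrt k\,d\varepsilon+2\varepsilon\|\Gamma\|_F$. Finally, $kd\le\operatorname{tr}\Gamma=p$ and $\|\Gamma\|_F\le p$. ∎

## Proof of Theorem 1

Let $\xi_{ij}^\circ=Q(U_{ij})$, which is $\xi_{ij}$ truncated at $\pm M$. For $x\ge0$ we have $\Pr(|\xi_{ij}|>M+x)\le n^{-1}e^{-x^2/2}$. Therefore
$$\mathbb E(\xi_{ij}^\circ-\xi_{ij})=0,\qquad \mathbb E(\xi_{ij}^\circ-\xi_{ij})^2\le2/n.\tag{A.4}$$
The average $n^{-1}\sum_i\xi^\circ_{ij}\xi^\circ_{il}$ has variance at most $3/n$, and by (A.4) its mean is $\Gamma_{jl}+O(n^{-1/2})$. It differs from $\widehat\Gamma_{jl}$ by at most $M(\widehat D_j+\widehat D_l)$. Lemma A.1 now gives $\mathbb E(\widehat\Gamma_{jl}-\Gamma_{jl})^2=O(n^{-1}\ln^4n)$. Sum over $j$ and $l$. ∎

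## Proof of Theorem 2

The conditions of (b) imply the condition of (a), so we assume the latter throughout.

**Step 1: the test statistics.** We show that
$$\|\widetilde{\mathbf Z}-\mathbf Z\|=o_p(\sqrt p).\tag{A.5}$$
With $R_j=\sqrt n(\widehat\mu_j-\mu_j)+\mu_j^*(\sigma_j-\widehat\sigma_j)$,
$$|\widetilde Z_j-Z_j|\le\frac{|R_j|}{\widehat\sigma_j}+\sqrt n\,\widetilde D_j+\Big|\frac1{\sqrt n}\sum_i(\xi_{ij}^\circ-\xi_{ij})\Big|.$$
The last two terms have second moment $o(1)$, by Lemma A.1 and (A.4).

The densities are bounded by (A.2), so $\Pr(|X_{1j}-X_{2j}|>c_1)\ge1/2$ for some constant $c_1>0$. In particular $\sigma_j\ge c_1/2$. Split the observations into $\lfloor n/2\rfloor$ disjoint pairs. By Hoeffding's inequality, with probability at least $1-pe^{-n/C}\to1$, at least $n/8$ pairs differ by more than $c_1$ in each coordinate. On that event $\min_j\widehat\sigma_j\ge c_1/4$.

It remains to bound $R_j$. With $e_j=|\bar X_j-\mu_j|$,
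$$|\widehat\mu_j-\mu_j|\le|\mu_j|\mathbf 1\{|\mu_j|\le2\Delta_n\}+e_j(|\mu_j|+e_j)/\Delta_n.$$
Indeed, if $|\bar X_j|\ge\Delta_n$, the left side is $e_j$ and $|\mu_j|+e_j\ge\Delta_n$. Otherwise the left side is $|\mu_j|$, and either $|\mu_j|\le2\Delta_n$ or $e_j>\Delta_n$.

The fourth moment bound gives $\sigma_j\le C$, $\mathbb Ee_j^4\le C/n^2$ and $\mathbb E(\widehat\sigma_j-\sigma_j)^2\le\mathbb E(\widehat\sigma_j^2-\sigma_j^2)^2/\sigma_j^2\le C/n$. Hence
$$\sum_j\mathbb ER_j^2\le C\sum_{j:|\mu_j|\le2\Delta_n}\mu_j^{*2}+C\,(p+\|\boldsymbol\mu^*\|^2)\frac{\ln n}n=o(p),$$
where the second term is $o(p)$ by (C3) and $d\le p$. Markov's inequality proves (A.5).

**Step 2: part (a).** The function $\psi$ takes values in $[0,1]$, and its partial derivatives are bounded on $\{s\ge s_0/2\}$. So $|\psi(s',y')-\psi(s,y)|\le C(|s'-s|+|y'-y|)$ whenever $s\ge s_0$. This includes the case $s'<s_0/2$, where $|s'-s|\ge s_0/2$. By (C2), for all $\mathbf s'$, $\mathbf y$ and $\mathbf y'$,
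$$|\Psi(\mathbf s',\mathbf y')-\Psi(\mathbf s,\mathbf y)|\le C\big(\|\mathbf s'-\mathbf s\|_1+\sqrt p\,\|\mathbf y'-\mathbf y\|\big).\tag{A.6}$$

Theorem 1 gives $\varepsilon=O_p(r_n)$, and $\mathbb E\|\mathbf Z\|^2=p+\|\boldsymbol\mu^*\|^2$. By Lemma A.2, (A.5) and (C3), we have $\|\widehat{\mathbf s}-\mathbf s\|_1=o_p(p)$ and
$$\|\widehat\Pi\widetilde{\mathbf Z}-\Pi\mathbf Z\|\le\|\widetilde{\mathbf Z}-\mathbf Z\|+2\varepsilon\|\mathbf Z\|=o_p(\sqrt p).$$
Now (A.6) gives $\widetilde V-\widehat V_A=o_p(p)$.

**Step 3: part (b).** By (A.6), $|\widehat V_A-V_A|\le C\sqrt p\,\|\boldsymbol\mu^*\|=o(p)$. Also $V^\circ=\#\{j:|\zeta_j|\ge z\}$ differs from $V$ by at most $p_1=o(p)$. It remains to compare $V^\circ$ with $V_A$.

Given $\Pi\boldsymbol\zeta$, the vector $\boldsymbol\zeta$ is normal with mean $\Pi\boldsymbol\zeta$ and covariance $A$. Thus $V_A=\mathbb E(V^\circ\mid\Pi\boldsymbol\zeta)$. Gebelein's inequality states that, for a normal pair $(Y_1,Y_2)$ with correlation $r$ and square-integrable $g_1(Y_1)$, $g_2(Y_2)$,
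$$|\operatorname{Cov}(g_1(Y_1),g_2(Y_2))|\le|r|\sqrt{\operatorname{Var}g_1(Y_1)\operatorname{Var}g_2(Y_2)}.$$
(In the orthonormal Hermite basis the covariance is $\sum_{\nu\ge1}r^\nu g_{1\nu}g_{2\nu}$, and Cauchy–Schwarz applies.) Applying this conditionally to the indicators in $V^\circ$ gives
$$\mathbb E(V^\circ-V_A)^2\le\sum_{j,l}\frac{|A_{jl}|}{4\sqrt{s_js_l}}\le\frac{p\,\|A\|_F}{4s_0}=o(p^2).$$
Together with part (a), this proves $p^{-1}|\widetilde V-V|=o_p(1)$. ∎
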